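# Error Exponents for Estimating the Number of Mixture Components via Variational Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the mean-field evidence lower bound (ELBO) consistently selects the number of components of a finite mixture. We determine how often it fails. For mixtures of an $m$-dimensional exponential family with Dirichlet$(\phi_0)$ weights, the probability of a wrong selection is $n^{-\gamma+o(1)}$, and we give a formula for $\gamma$. For $\phi_0<(m+1)/2$, the exponent is not determined by the known expansion of the ELBO. It depends on the tails of the component prior and has phase transitions of its own. It equals $\phi_0/2+(m+1)/4$ for Gaussian location mixtures with bounded means. Under a normal prior it keeps this value up to a critical prior variance and then decreases. Under the normal–inverse-Wishart prior it equals $\phi_0$ in every dimension. We also obtain the exact exponent of BIC and the sharp threshold at which each criterion detects a weak component. Neither a compact parameter space nor strong identifiability is required.

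*Keywords:* Finite mixture models; Model selection; Evidence lower bound; Error exponent; Sparse mixture detection.

## 1 Introduction

Consistency of a model selection criterion says that its error probability tends to zero. To compare two consistent criteria, one needs to know how fast. In regular models the answer can be read from the penalty. The log-likelihood ratio exceeds $t$ with probability roughly $e^{-t}$, so a criterion that charges $b\log n$ for a larger model prefers it with probability roughly $n^{-b}$.

In this paper we study the question for finite mixture models (FMMs) fitted by mean-field variational Bayes. Let $m$ be the dimension of a component parameter, let $\phi_0$ be the parameter of the Dirichlet prior on the weights, and put
$$\kappa=\frac{m+1}{2},\qquad \Delta=\kappa-\phi_0 .$$
Wang and Yang (2024) proved that each redundant component lowers the optimal ELBO by $\min(\phi_0,\kappa)\log n+O_P(1)$, and deduced that the maximizer $\widehat K$ is consistent. The Bayesian information criterion (BIC) charges $\kappa\log n$. In their experiments, the ELBO with $\phi_0\in[1/2,1]$ finds the true order from smaller samples than BIC does.

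The regular analogy suggests an error probability of $n^{-\phi_0}$ when $\phi_0<\kappa$. However, $\phi_0\log n$ is the price of an *empty* component, which does not improve the fit. On the rare samples that cause an error, the redundant component is in use. Its price then depends on how many observations it takes and on where it sits. The error probability is set by the cheapest way in which a sample can imitate an extra component.

### 1.1 Related literature

Bounds on the ELBO of FMMs go back to Watanabe and Watanabe (2006, 2007). Wang and Yang (2024) made them match on compact parameter spaces, and their consistency statement carries no rate. Pham, Le and Ho (2026) derive weak limits of the variational fit, under compactness and second-order identifiability, and isolate the cost $\Delta\log(1+N)$ of assigning $N$ observations to a redundant component. Related penalties appear in Figueiredo and Jain (2002). These results describe typical samples, whereas ours concern events of polynomially small probability.

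For order estimation, Chambaz (2006) shows that overestimation cannot be exponentially rare, and gives upper bounds for penalties heavier than $\log n$. The closest result to ours is the upper bound $O((\log n)^b/\sqrt n)$ of Chambaz and Rousseau (2008), for an estimator based on the exact posterior. Gassiat and van Handel (2013, 2014) bound the local entropy of location mixtures and identify $\log\log n$ as the minimal penalty. For hidden Markov models, the preprint arXiv:2612.43516 obtains a polynomial exponent for BIC by assuming a chi-square tail for the likelihood ratio. We know of no earlier error exponent for the ELBO in FMMs, and of no matching bounds for BIC in these models.

The mechanisms that we find are related to the detection boundaries for sparse mixtures of Ingster (1997), Donoho and Jin (2004), Cai, Jeng and Jin (2011), and Cai and Wu (2014).

### 1.2 Our contributions

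Theorem 1 gives the exact error exponent of $\widehat K$. It covers the conjugate Gaussian priors used in practice, which have unbounded support. Theorem 2 is a tail bound for the mixture likelihood ratio, with the sharp factor $e^{-t}$, that holds for every exponential family. It also yields the exact exponent of BIC.

Theorem 4 shows that, against a weak light-tailed component, the ELBO behaves like a likelihood penalized by $\frac12(\phi_0+\kappa)\log n$ per component, whatever the prior. A diffuse prior can therefore raise the error probability by a power of $n$ without improving this detection threshold.

Section 2 sets up the problem, Section 3 states the results, and Section 4 evaluates the exponent in examples. A discussion, the key lemmas and the proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Notation

The components have densities $g_\eta(x)=\exp\{\eta^TT(x)-A(\eta)\}$ with respect to a $\sigma$-finite measure $\mu$. The parameter $\eta$ ranges over an open convex set $\Omega\subset\mathbb R^m$ on which $A$ is finite. The parameter of a $K$-component mixture is $\theta=(w_k,\eta_k)_{k\le K}\in\Theta_K$. Its density is $p_\theta=\sum_kw_kg_{\eta_k}$ and its mixing measure is $G(\theta)=\sum_kw_k\delta_{\eta_k}$.

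The data $X_1,\dots,X_n$ are i.i.d. from $p^*=p_{\theta^*}$, which has $K^*$ distinct components with positive weights. Unmarked probabilities and expectations refer to $p^*$. We write
$$\ell_n(p)=\sum_i\log p(X_i),\qquad \ell_n(\theta)=\ell_n(p_\theta),\qquad \ell_n^*=\ell_n(p^*),\qquad r_\eta=g_\eta/p^* ,$$
and $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2d\mu$.

Put $L_n=(\log n)^2$ and $\mathcal X_n=\{x:\|T(x)\|\le L_n\}$. Let $\mathcal P_{K,n}$ be the set of $p_\theta$ with $\theta\in\Theta_K$ and $\max_k\|\eta_k\|\le L_n$. A probability is *negligible* if it is $O(n^{-B})$ for every $B$. The constant $C$ does not depend on $n$ or on the data, and may change between occurrences.

### 2.2 Component selection via the ELBO

The prior $\Pi$ makes the weights Dirichlet$(\phi_0,\dots,\phi_0)$ and, independently, the $\eta_k$ i.i.d. with density $\pi$ on $\Omega$. With latent labels $S^n$, the optimal ELBO is
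$$\widehat{\mathcal L}_K=\sup_{q=q_\theta\otimes q_{S^n}}\mathcal L(q),\qquad \mathcal L(q)=\mathbb E_q\log\frac{p(X^n,S^n\mid\theta)}{q_{S^n}(S^n)}-D_{\rm KL}(q_\theta\|\Pi).$$
The estimator $\widehat K$ is the smallest maximizer of $\widehat{\mathcal L}_K$ over $K\le K_{\max}$. Optimizing first $q_{S^n}$ and then $q_\theta$ shows that we may restrict to $q$ that factorize over the labels, the weight vector and the $\eta_k$.

For a distribution $q$ on $\Omega$ with mean $\eta$, let $J(q)=\mathbb E_qA-A(\eta)\ge0$. The cost of a variational factor that has mean $\eta$ and serves $N$ observations is
$$\Phi(\eta,N)=\inf\{D_{\rm KL}(q\|\pi)+NJ(q):\ q\text{ has mean }\eta\}.$$
Define $U_-(\eta)$ and $U_+(\eta)$ as the infimum and the supremum, over $N\ge0$, of
$$\Phi(\eta,N)-\tfrac m2\log(1+N).$$
They play the role of a negative log prior density.

## 3 Theoretical Results

### 3.1 Assumptions

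**Assumption P.** The density $\pi$ is positive and continuous on $\Omega$, $\int e^{c_0\|\eta\|}\pi(\eta)\,d\eta<\infty$ for some $c_0>0$, and $U_-$ is bounded below.

Taking $q$ uniform on a ball of radius proportional to $(1+N)^{-1/2}$ shows that $U_+$ is locally bounded. If $q$ has mean $\eta$, then $J(q)=\int D_{\rm KL}(g_\eta\|g_{\eta'})\,q(d\eta')$. By the Gibbs variational principle, $U_-$ is therefore bounded below whenever
$$\sup_\eta\int e^{-ND_{\rm KL}(g_\eta\|g_{\eta'})}\pi(\eta')\,d\eta'\le C(1+N)^{-m/2}.\tag{1}$$

**Assumption A.**

1. (*Upper bound on the order*) $K^*<K_{\max}<\infty$.
2. (*Identifiability of the mixing measure*) If $\theta_j\in\Theta_{K_{\max}}$ and $p_{\theta_j}\to p^*$ in $L^1(\mu)$, then $G(\theta_j)\to G(\theta^*)$ weakly.
3. (*Weak identifiability*) At finitely many distinct $\eta$, the functions $g_\eta$ and the coordinates of $\nabla_\eta g_\eta$ are linearly independent.

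The last assumption concerns the tail of the density ratio $r_\eta$, discounted by the prior. For $s>0$ put
$$F_s^\pm(y)=\sup_{\eta\in\Omega}\mathbb P\{r_\eta(X_1)>y\,e^{U_\pm(\eta)/s}\}.$$

**Assumption T.** For every $s>0$, the two ratios $-\log F_s^\pm(y)/\log y$ have a common limit $\alpha_s$, possibly infinite, as $y\to\infty$.

Assumption T asks that a tail index exist and places no restriction on its value. Markov's inequality gives $\alpha_s\ge1$, and $\alpha_s$ is nonincreasing in $s$. Integrating the tail gives
$$\mathbb E\,r_\eta^a\le C_{a,s}\,e^{aU_-(\eta)/s}\qquad\text{for all }\eta\in\Omega\text{ and }0<a<\alpha_s .\tag{2}$$

### 3.2 Error exponent of ELBO maximization

**Theorem 1 (Exact error exponent).** *Under Assumptions P, A and T, $\mathbb P(\widehat K<K^*)$ is negligible and*
$$\mathbb P(\widehat K>K^*)=n^{-\gamma+o(1)}.$$
*If $\phi_0\ge\kappa$, then $\gamma=\kappa$, and Assumption T is not needed. If $\phi_0<\kappa$, then*
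$$\gamma=\phi_0+\min\Big\{\frac\Delta2,\ \ \Delta\Big(1-\frac1{\alpha_\Delta}\Big),\ \ \inf_{j=1,2,\dots}(j+\phi_0)(\alpha_j-1)\Big\}.\tag{3}$$

The three terms correspond to three kinds of misleading sample:

- A Gaussian fluctuation of the whole sample imitates a component of weight about $n^{-1/2}$.
- An excess of tail observations imitates a lighter component.
- A group of $j$ outliers receives a component of its own.

Each term can be the unique minimum (Example 2). For $\phi_0<\kappa$ we always have
$$\phi_0\le\gamma\le\bar\gamma:=\frac{\phi_0+\kappa}2 .$$

### 3.3 Comparison with BIC

Our main tool for upper bounds uses none of the assumptions above.

**Theorem 2 (Tail of the likelihood ratio).** *Let the data be i.i.d. from an arbitrary density $p_0$, and let $n\ge3$ and $t\ge0$. There is a constant $C=C(m,K)$ such that, outside an event of probability at most*
$$(t+\log n)^Ce^{-t}+n\,P_0(\|T\|>L_n),$$
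*the following hold for all $p\in\mathcal P_{K,n}$:*

1. *$\ell_n(p)-\ell_n(p_0)\le t$;*
2. *if $\ell_n(p)-\ell_n(p_0)\ge-t$, then $nh^2(p,p_0)\le C(t+\log n)$.*

When $p_0=p^*$, taking $t$ to be a large multiple of $\log\log n$ gives the likelihood ratio bound that Wang and Yang (2024, Corollary 5) impose as a hypothesis.

For $b>0$, let $\widehat K_b$ be the smallest maximizer of $\sup_{\mathcal P_{K,n}}\ell_n-bK\log n$ over $K\le K_{\max}$. BIC is the case $b=\kappa$. The restriction to $\mathcal P_{K,n}$ keeps the likelihood finite, and is eventually vacuous when $\Omega$ is bounded.

**Corollary 3 (Exponent of penalized likelihood).** *Under Assumption A, $\mathbb P(\widehat K_b\ne K^*)=n^{-b+o(1)}$.*

We now compare power. Fix $\eta\in\Omega$, distinct from the true atoms, such that $r_\eta$ has finite moments of all orders. The moment condition always holds for Gaussian location mixtures. For location–scale mixtures it holds when the covariance of $g_\eta$ is dominated by that of some true component.

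Let $\sigma_\eta^2$ be the squared $L^2(p^*)$ distance from $r_\eta-1$ to the span of the scores of the $K^*$-component model at $\theta^*$. It is positive by A3.

**Theorem 4 (Detection threshold).** *Suppose that Assumptions P and A hold and $\phi_0<\kappa$. For a fixed $c>0$, let the data be drawn from*
$$p_n=(1-t_n)p^*+t_ng_\eta,\qquad t_n=\sqrt{\frac{2c\log n}{n\sigma_\eta^2}} .$$
*With probability tending to one, $\widehat K=K^*+1$ if $c>\bar\gamma$, and $\widehat K=K^*$ if $c<\bar\gamma$. The same holds for $\widehat K_b$ with $b$ in place of $\bar\gamma$.*

The smallest weight that the ELBO detects is thus $\sqrt{(\phi_0+\kappa)/(2\kappa)}$ times the smallest weight that BIC detects. This confirms the observed gain in power, and shows that the ratio never falls below $1/\sqrt2$.

When $\gamma=\bar\gamma$, the ELBO matches $\widehat K_{\bar\gamma}$ in both threshold and exponent. When $\gamma<\bar\gamma$, it has the same threshold and errs $n^{\bar\gamma-\gamma+o(1)}$ times as often.

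## 4 Concrete Examples

Throughout this section $\phi_0<\kappa$. Gaussian families satisfy A3 (Ho and Nguyen, 2016), and they also satisfy A2. Indeed, along a subsequence each component density either converges to a nondegenerate Gaussian or tends to zero locally in measure. The limits of the first kind must reproduce $p^*$, and finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968).

**Example 1 (Bounded parameters, light tails).** Let $\Omega$ be bounded, let $\pi$ be continuous and bounded away from $0$ and $\infty$, and let $A$ be finite on $\mathbb R^m$. Suppose that Assumption A holds, as it does for Gaussian location and Poisson mixtures. Condition (1) holds because $\nabla^2A$ is uniformly positive definite on $\Omega$. For every $a>1$,
$$\mathbb Er_\eta^a\le C\exp A\big(a\eta-(a-1)\eta_1^*\big),$$
which is bounded in $\eta$. Hence $\alpha_s=\infty$ and
$$\gamma=\frac{\phi_0}2+\frac{m+1}4 .$$

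**Example 2 (Location–scale Gaussians, bounded parameters).** Take univariate Gaussians with bounded means and with variances bounded away from $0$ and $\infty$. Let $\pi$ be as in Example 1, so that (1) again holds. Let $\sigma_*^2$ be the largest true variance, and put $\rho=\sigma_*^2/\sup_\Omega\sigma^2<1$.

As $|x|\to\infty$, uniformly over $\Omega$,
$$-\log p^*(x)\sim \frac{x^2}{2\sigma_*^2},\qquad \log r_\eta(x)=\Big(1-\frac{\sigma_*^2}{\sigma^2}+o(1)\Big)\frac{x^2}{2\sigma_*^2}.$$
We bound $F_s^-$ from above using $U_-\ge-C$, and $F_s^+$ from below using any fixed $\eta$. This gives $\alpha_s=1/(1-\rho)$. With $\Delta=3/2-\phi_0$,
$$\gamma=\phi_0+\min\Big\{\frac\Delta2,\ \Delta\rho,\ \frac{(1+\phi_0)\rho}{1-\rho}\Big\}.$$
For $\phi_0<1/4$, all three regimes occur as $\rho$ varies.

**Example 3 (Gaussian locations, normal prior).** Let $g_\eta=\mathcal N(\eta,I_m)$ and $\pi=\mathcal N(\eta_0,\tau^2I_m)$. The optimal $q$ in the definition of $\Phi$ is Gaussian, and
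$$\Phi(\eta,N)=\frac{\|\eta-\eta_0\|^2}{2\tau^2}+\frac m2\log(1+N\tau^2).$$
So $U_\pm(\eta)=\|\eta-\eta_0\|^2/(2\tau^2)+O(1)$.

Put $\alpha=1+1/(s\tau^2)$. The bound $\mathbb Er_\eta^a\le Ce^{a(a-1)\|\eta-\eta_1^*\|^2/2}$ gives $F_s^-(y)\le Cy^{-a}$ for $1<a<\alpha$. Conversely, let $\|x_0\|\to\infty$ and $\eta=x_0/\alpha$. The unit ball around $x_0$ has probability $e^{-(1+o(1))\|x_0\|^2/2}$, and on it $\log r_\eta-U_+(\eta)/s\sim\|x_0\|^2/(2\alpha)$. Hence $\alpha_s=\alpha$.

The third term in (3) equals $\tau^{-2}$ and exceeds the second, so
$$\gamma=\phi_0+\frac{\Delta}{\max\{2,\ 1+\Delta\tau^2\}} .$$
The exponent is constant up to the critical prior variance $\tau^2=1/\Delta$, and then decreases towards $\phi_0$.

**Example 4 (Normal–inverse-Wishart prior).** Let the components be $\mathcal N(\nu,\Sigma)$ on $\mathbb R^d$, so that $m=d(d+3)/2$, with any proper normal–inverse-Wishart prior. The natural parameter $(\Sigma^{-1}\nu,-\Sigma^{-1}/2)$ has an exponential moment, because $\Sigma^{-1}$ is Wishart and $\Sigma^{-1/2}(\nu-\nu_0)$ is Gaussian, where $\nu_0$ is the prior centre.

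The prior has a bounded density with respect to the affine invariant measure $|\Sigma|^{-(d+2)/2}d\nu\,d\Sigma$. Against this measure, the integral in (1) does not depend on $\eta$. For $N>d-1$ it equals
$$e^{Nd/2}(2\pi/N)^{d/2}(2/N)^{Nd/2}\,\Gamma_d(N/2)=O(N^{-m/2}),$$
where $\Gamma_d$ is the multivariate gamma function. So Assumption P holds.

On unit balls at distance $R$ along a fixed ray, $-\log p^*\sim\beta R^2$ for some $\beta>0$. For $g_\eta=\mathcal N(0,\sigma^2I)$ with $\sigma$ large, $\log r_\eta\sim(\beta-\frac1{2\sigma^2})R^2$ on the same balls. Letting $\sigma\to\infty$ gives $\alpha_s=1$. In every dimension, therefore,
$$\gamma=\phi_0 .$$

Wang and Yang (2024) simulate both conjugate models with $m=5$. The exponents for that dimension are as follows.

| Criterion | $\phi_0=1/2$ | $\phi_0=1$ | $\phi_0=2$ | $\phi_0\ge3$ |
|---|---|---|---|---|
| ELBO, locations, bounded prior | $7/4$ | $2$ | $5/2$ | $3$ |
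| ELBO, locations, $\mathcal N(0,I)$ prior | $17/14$ | $5/3$ | $5/2$ | $3$ |
| ELBO, normal–inverse-Wishart, $d=2$ | $1/2$ | $1$ | $2$ | $3$ |
| BIC | $3$ | $3$ | $3$ | $3$ |

## Appendix A. Discussion

Compactness of the parameter space is often regarded as a technical convenience, and the component prior enters the expansion of the ELBO only through its constant term. Theorem 1 shows that both affect the error probability at leading order. For Gaussian location mixtures it gives a simple guide: a prior variance of at most $1/\Delta$ times the component variance attains the best exponent available at the given $\phi_0$.

Our results concern the global maximum of the ELBO, a fixed $K_{\max}$ and a correctly specified family. We have not identified the $n^{o(1)}$ factor, which may matter at moderate sample sizes, and we report no simulations.

## Appendix B. Technical Highlights

Define the price of a component and the total penalty by
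$$\psi_\pm(w,\eta)=\phi_0\log n+\Delta\log(1+nw)+U_\pm(\eta),\qquad {\rm pen}_\pm(\theta)=\sum_{k=1}^K\psi_\pm(w_k,\eta_k)-\tfrac12\log n .$$
The first lemma is a version of the Stirling calculation of Watanabe and Watanabe (2007); compare also Pham, Le and Ho (2026). We need it for every sample and on unbounded $\Omega$.

**Lemma 5 (The ELBO as a penalized likelihood).** *Suppose that Assumption P holds. For a factorized $q$ with $\mathcal L(q)>-\infty$, let $\theta_q$ have weights $n^{-1}\sum_iq(S_i=k)$ and atoms $\mathbb E_q\eta_k$. For all data and all $\theta\in\Theta_K$,*
$$\mathcal L(q)\le\ell_n(\theta_q)-{\rm pen}_-(\theta_q)+C,\qquad \widehat{\mathcal L}_K\ge\ell_n(\theta)-{\rm pen}_+(\theta)-C .$$

Parametrize $\Theta_{K^*}$ near $\theta^*$ by the atoms and $K^*-1$ of the weights. Let $\dot\ell$ be the score at $\theta^*$ and $I_*$ its covariance, which is invertible by A3. Put
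$$Z_n=(nI_*)^{-1/2}\sum_i\dot\ell(X_i),\qquad \Lambda_n=\ell_n^*+\tfrac12\|Z_n\|^2,\qquad \lambda^*=K^*\kappa-\tfrac12 .$$
The gain from adding one light component is described by
$$H_n(w,\eta)=\sum_i\log\{1+wr_\eta(X_i)\}-nw .$$

**Lemma 6 (Reduction).** *Suppose that Assumptions P and A hold, and fix $\zeta>0$. There are events $E_n$, with $\mathbb P(E_n^c)$ negligible, on which the following hold for large $n$.*

*(a) All $X_i$ lie in $\mathcal X_n$, $|\widehat{\mathcal L}_{K^*}-\Lambda_n+\lambda^*\log n|\le C$, and $\widehat{\mathcal L}_K<\widehat{\mathcal L}_{K^*}$ for $K<K^*$.*

*(b) If $K^*<K\le K_{\max}$ and $\widehat{\mathcal L}_K\ge\widehat{\mathcal L}_{K^*}$, then some $\theta\in\Theta_K$ with $\max_k\|\eta_k\|\le L_n$ satisfies*
$$\widehat{\mathcal L}_K-\widehat{\mathcal L}_{K^*}\le\ell_n(\theta)-\Lambda_n-\sum_{k>K^*}\psi_-(w_k,\eta_k)+C .$$

*(c) If this $\theta$ has $w_k\le n^{-1/2-\zeta}$ for all $k>K^*$, then $H_n(w,\eta_k)\ge\psi_-(w,\eta_k)-C$ for some $k>K^*$ and some $w\in[w_k,2w_k]$.*

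Lower bounds use the classical change of measure behind Stein's lemma.

**Lemma 7 (Change of measure).** *Suppose that Assumptions P and A hold. Let $b,\varepsilon>0$, and let $p_n=p_{\theta_n}$ with $\theta_n\in\Theta_{K^*+1}$ satisfy, for large $n$:*

1. *${\rm pen}_+(\theta_n)\le(\lambda^*+b+o(1))\log n$;*
2. *$nD_{\rm KL}(p_n\|p^*)=(b+2\varepsilon)\log n$;*
3. *$n\int p_n\log^2(p_n/p^*)\,d\mu\le\frac14\varepsilon^2\log^2n$;*
4. *$Z_n=O_P(1)$ under $p_n$.*

*Then $\mathbb P(\widehat K>K^*)\ge\frac14n^{-b-3\varepsilon}$ for large $n$.*

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 2

We bound a localized Shtarkov (1987) integral. The basis in Step 2 is a barycentric spanner (Awerbuch and Kleinberg, 2008). Smoothing by an average of nearby densities, as in Step 4, also appears in Compton et al. (2026).

We use one external result: $s$ real polynomials of degree at most $M$ in $k\ge2$ variables realize at most $(50Ms)^k$ sign patterns in $\{-,0,+\}^s$ (Matoušek, 2002, Theorem 6.2.1).

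**Step 1: Polynomial approximation.** We may assume $\mu(\mathcal X_n)>0$, and we work on the event that all $X_i\in\mathcal X_n$. Let $M=\lceil10L_n^2\rceil$ and $Q(z)=\sum_{l\le M}z^l/l!$. For $|z|\le L_n^2$,
$$|Q(z)e^{-z}-1|\le e^{2L_n^2}(e/10)^{10L_n^2}\le n^{-11}.$$
For $p\in\mathcal P_{K,n}$, let $f_p$ be the probability density on $\mathcal X_n$ proportional to $\sum_kw_ke^{-A(\eta_k)}Q(\eta_k^TT)$. With $z_p=\int_{\mathcal X_n}p\,d\mu\le1$,
$$(1-1/n)z_pf_p\le p\le(1+1/n)z_pf_p\quad\text{on }\mathcal X_n.\tag{4}$$

The class $\mathcal F=\{f_p\}$ lies in the space of polynomials in $T$ of degree at most $M$, whose dimension is at most $(M+1)^m$. It also lies in the image of a polynomial map of degree $M+1$ in $k_0=K(m+1)$ variables. After removing one null set, two elements of this space that agree almost everywhere agree everywhere.

**Step 2: Partitions.** Let $\mathcal S\subset\mathcal F$ be nonempty, with span of dimension $D$. The set $\mathcal S$ is bounded in $L^1$, so we can choose $e_1,\dots,e_D\in\mathcal S$ whose absolute determinant is at least half its supremum over $\mathcal S^D$. By Cramer's rule, each $f\in\mathcal S$ has coordinates in $[-2,2]$ in this basis. The coordinates sum to one, since all these functions are densities.

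Extend the coordinates linearly to the whole space of polynomials. They become polynomials of degree at most $M+1$ in the $k_0$ variables. For $\varrho\in(0,1]$, classify $f$ by the signs of the differences between its coordinates and the numbers $l\varrho$, $|l|\le\lceil2/\varrho\rceil$. This partitions $\mathcal S$ into at most $(CMD/\varrho)^{k_0}$ cells. Writing $\bar e=D^{-1}\sum_je_j$, any two members $f,f_c$ of a cell satisfy
$$f-f_c=\sum_jc_j(e_j-\bar e),\qquad|c_j|\le\varrho.\tag{5}$$

**Step 3: Distant densities.** Take $\mathcal S=\{f\in\mathcal F:h(f,p_0)\ge\epsilon\}$ and $\varrho=1/(2Dn^2)$. By (5), the cell of $f_c$ is dominated by $\bar f=f_c+\bar e/n^2$, and
$$\int(\bar fp_0)^{1/2}d\mu\le1-\epsilon^2/2+1/n .$$
Apply Markov's inequality to $\prod_i(\bar f/p_0)^{1/2}(X_i)$ and sum over the cells. This gives
$$P_0\Big\{\sup_{\mathcal S}\ell_n(f)-\ell_n(p_0)\ge-t-1\Big\}\le n^Ce^{t/2-n\epsilon^2/2}\le e^{-t},$$
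once we set $n\epsilon^2=C'(t+\log n)$ with $C'$ large.

**Step 4: Nearby densities.** Take $\mathcal S=\{f\in\mathcal F:h(f,p_0)<\epsilon\}$, $\delta=1/(2+n\epsilon^2)$ and $\varrho=\delta/D^2$. For the cell of $f_c$ define
$$f_0=(1-\delta)f_c+\delta\bar e,\qquad \varphi_0=\frac{\delta(f_c-\bar e)}{f_0},\qquad\varphi_j=\frac{\delta(e_j-\bar e)}{Df_0}.$$
Since $f_0\ge\delta(f_c+\bar e)$ and $e_j\le D\bar e$, the functions $\varphi_0,\dots,\varphi_D$ are bounded by one in absolute value. They have mean zero under $f_0$.

Convexity gives $h(\bar e,p_0)\le\epsilon$. The inequality $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$ then yields
$$\int\varphi_0^2f_0\,d\mu\le8\delta\epsilon^2\le 8/n,\qquad\int\varphi_j^2f_0\,d\mu\le16\delta\epsilon^2\le16/n .$$

By (5), each $f$ in the cell satisfies $f/f_0=1+\varphi_0+\sum_jc_j'\varphi_j$ with $\sum_j|c_j'|\le1$. Hence
$$\sup_{\rm cell}\prod_if(x_i)\le\prod_if_0(x_i)\sum_{j,\pm}\exp\sum_i(\varphi_0\pm\varphi_j)(x_i).$$
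Since $e^z\le1+z+2z^2$ on $[-2,2]$, the right side integrates to at most $2De^{96}$. Summing over the cells gives
$$\int\sup_{\mathcal S}\prod_if(x_i)\,d\mu^{\otimes n}\le(t+\log n)^C .$$
By Markov's inequality, $\sup_{\mathcal S}\ell_n(f)-\ell_n(p_0)\le t-1$ outside an event of probability $(t+\log n)^Ce^{-t}$.

**Step 5: Conclusion.** By (4), $\ell_n(p)\le\ell_n(f_p)+n\log z_p+1$. Together with Steps 3 and 4, this gives the first claim.

If $\ell_n(p)-\ell_n(p_0)\ge-t$, the same inequality gives $h(f_p,p_0)<\epsilon$ and $n\log z_p\ge-2t$. The lower bound in (4) then gives $h^2(p,f_p)\le2(t+1)/n$. The second claim follows by the triangle inequality. ∎

### C.2 Proof of Lemma 5

Let $p_{ik}=q(S_i=k)$ and $n_k=\sum_ip_{ik}$. Let $q_k$ be the factor for the $k$-th atom and $\bar\eta_k$ its mean. The mean exists by Assumption P, and lies in $\Omega$ by convexity.

The optimal weight factor contributes $\log\mathbb E_\Pi\prod_kw_k^{n_k}$. Uniformly in $x\ge0$,
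$$\log\Gamma(x+\phi_0)=x\log x-x+(\phi_0-\tfrac12)\log(1+x)+O(1).$$
With this factor, and up to a bounded term, $\mathcal L(q)$ therefore equals
$$\sum_{i,k}p_{ik}\log\frac{n_kg_{\bar\eta_k}(X_i)}{np_{ik}}-\sum_k\Big\{D_{\rm KL}(q_k\|\pi)+n_kJ(q_k)+(\tfrac12-\phi_0)\log(1+n_k)\Big\}-(K\phi_0-\tfrac12)\log n .$$
By Jensen's inequality the first sum is at most $\ell_n(\theta_q)$. Each brace is at least $U_-(\bar\eta_k)+\Delta\log(1+n_k)$. This proves the upper bound.

For the lower bound, take $p_{ik}=w_kg_{\eta_k}(X_i)/p_\theta(X_i)$, and let $q_k$ attain $\Phi(\eta_k,n_k)$ to within one. Each brace is then at most $U_+(\eta_k)+\Delta\log(1+n_k)+1$. With $d_k=|\sqrt{n_k}-\sqrt{nw_k}|$, the first sum is
$$\ell_n(\theta)+\sum_kn_k\log\frac{n_k}{nw_k}\ge\ell_n(\theta)+\sum_kd_k^2 .$$
It remains to note that $|\log(1+n_k)-\log(1+nw_k)|\le d_k$ and $d_k^2-|\Delta|d_k\ge-\Delta^2/4$. ∎

### C.3 Proof of Lemma 6

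Each probabilistic statement below fails with negligible probability, and $E_n$ is their intersection.

**Step 1: The true model.** The statistic $T$ has an exponential moment, so all $X_i\in\mathcal X_n$. Near $\theta^*$, the derivatives of $\log p_\theta$ of order $l\le3$ are bounded by $C(1+\|T\|)^l$. Bernstein's inequality gives $\|Z_n\|\le L_n$. Moment inequalities of arbitrarily high order show that $n^{-1}\nabla^2\ell_n(\theta^*)$ is within $n^{-1/4}$ of $-I_*$.

Put $\delta_n=L_n^2/\sqrt n$ and $v=(nI_*)^{1/2}(\theta-\theta^*)$. Uniformly over $\|\theta-\theta^*\|\le\delta_n$, Taylor's formula gives
$$\ell_n(\theta)=\Lambda_n-\tfrac12\|v-Z_n\|^2+o(1).\tag{6}$$
Taking $v=Z_n$ in Lemma 5 yields
$$\widehat{\mathcal L}_{K^*}\ge\Lambda_n-\lambda^*\log n-C.\tag{7}$$
We also record that A3 and differentiability in $L^1$ give
$$\|\theta-\theta^*\|\le C\|p_\theta-p^*\|_1\quad\text{for }\theta\in\Theta_{K^*}\text{ near }\theta^*.\tag{8}$$

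**Step 2: Localization.** For every $q$ we have $\mathcal L(q)\le\mathbb E_q\ell_n(\theta)-D_{\rm KL}(q_\theta\|\Pi)$. The Gibbs principle, followed by Markov's inequality and Assumption P, gives
$$\mathcal L(q)+c_0\sum_k\mathbb E_q\|\eta_k\|\le\log\int e^{\ell_n(\theta)+c_0\sum_k\|\eta_k\|}d\Pi\le\ell_n^*+c_0L_n/2 .$$

Consider any $K\le K_{\max}$ with $\widehat{\mathcal L}_K\ge\widehat{\mathcal L}_{K^*}$. Take a factorized $q$ with $\mathcal L(q)\ge\widehat{\mathcal L}_K-1$, and put $\theta=\theta_q$. The last display and (7) give $\max_k\|\eta_k\|\le L_n$. Lemma 5 and (7) give $\ell_n(\theta)\ge\ell_n^*-L_n$. Theorem 2 with $t=L_n$ then gives $nh^2(p_\theta,p^*)\le CL_n$.

By A2, it follows that $K\ge K^*$. After relabelling, we also have $\eta_k=\eta_k^*+o(1)$ and $w_k\ge1/C$ for $k\le K^*$, uniformly on $E_n$. Thus
$${\rm pen}_-(\theta)\ge\lambda^*\log n+\sum_{k>K^*}\psi_-(w_k,\eta_k)-C .$$
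Together with Lemma 5 and (7), this proves (b). For $K=K^*$, (8) and (6) give $\ell_n(\theta)\le\Lambda_n+o(1)$, which completes (a).

**Step 3: Decoupling.** In the setting of (c), let $W=\sum_{k>K^*}w_k$ and write
$$p_\theta=(1-W)p_{\theta'}+\sum_{k>K^*}w_kg_{\eta_k}.$$
Then $\theta'=\theta^*+o(1)$, and (8) gives $\|\theta'-\theta^*\|\le\delta_n$. So $\ell_n(\theta')\le\Lambda_n+o(1)$ by (6).

On $\mathcal X_n$ we have $p^*/\{(1-W)p_{\theta'}\}\le\omega:=1+CL_n\delta_n$, and hence
$$p_\theta/p_{\theta'}\le e^{-W}\prod_{k>K^*}(1+\omega w_kr_{\eta_k}).$$
Since $n(\omega-1)W=o(1)$, we obtain
$$\ell_n(\theta)-\Lambda_n\le\sum_{k>K^*}H_n(\omega w_k,\eta_k)+o(1).$$
Insert this in (b), whose left side is nonnegative. Since $\psi_-(\omega w_k,\eta_k)=\psi_-(w_k,\eta_k)+o(1)$, claim (c) follows with $w=\omega w_k$. ∎

### C.4 Proof of Lemma 7

Let $B_n$ be the event that $\|Z_n\|^2\le\varepsilon\log n$ and
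$$(b+\varepsilon)\log n\le\ell_n(p_n)-\ell_n^*\le(b+3\varepsilon)\log n .$$
By Chebyshev's inequality and conditions 2–4, $B_n$ has probability at least $1/2$ under $p_n$. Hence $\mathbb P(B_n)\ge\frac12n^{-b-3\varepsilon}$.

On $B_n\cap E_n$, Lemmas 5 and 6(a) give $\widehat{\mathcal L}_{K^*+1}-\widehat{\mathcal L}_{K^*}\ge(\varepsilon/2-o(1))\log n$, so $\widehat K>K^*$. Since $\mathbb P(E_n^c)$ is negligible, the claim follows. ∎

### C.5 Proof of Theorem 1

Underestimation is covered by Lemma 6(a). Steps 1–3 bound the overestimation probability from above, and Step 4 bounds it from below. Fix a small $\varepsilon>0$.

**Step 1: Expensive components.** Suppose that $E_n$ holds and $\widehat K>K^*$, and take $\theta$ from Lemma 6(b). We always have $\psi_-\ge\min(\phi_0,\kappa)\log n-C$.

If some $k>K^*$ has $\psi_-(w_k,\eta_k)\ge(\gamma-\varepsilon)\log n$, then $\ell_n(\theta)-\ell_n^*\ge(\gamma-\varepsilon)\log n-C$. By Theorem 2, this has probability at most $n^{-\gamma+\varepsilon+o(1)}$. The upper bound is therefore proved when $\gamma=\min(\phi_0,\kappa)$.

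Assume now that $\Delta>0$ and $\gamma>\phi_0$, so that all the indices in (3) exceed one. Choose $a$ with $1<a<\min(2,\alpha_\Delta)$ and
$$\phi_0+\Delta(1-1/a)>\gamma-\varepsilon/2 .\tag{9}$$
Let $\mathcal R$ be the set of pairs $(w,\eta)$ with $w\ge0$, $\|\eta\|\le L_n$ and $\psi_-(w,\eta)\le(\gamma-\varepsilon/2)\log n$. By (9) and (2), there is $\zeta>0$ such that on $\mathcal R$
$$we^{U_-(\eta)/\Delta}\le n^{-1/a-\zeta},\qquad n\,\mathbb E(wr_\eta)^a\le Cn^{-\zeta}.\tag{10}$$
In particular $w\le n^{-1/2-\zeta}$ for large $n$. By Lemma 6(c), it remains to bound the probability that $H_n\ge\psi_--C$ somewhere on $\mathcal R$.

Write $wr_\eta=e^{\beta+\eta^TT}/p^*$ with $\beta=\log w-A(\eta)$. Convexity of $A$ gives $\beta\le CL_n$ on $\mathcal R$. Pairs with $\beta<-2L_n^2$ have $wr_\eta\le1/n$ on $\mathcal X_n$, and so $H_n\le1$. We remove them from $\mathcal R$.

**Step 2: Only large ratios matter.** Put $H_n^+(w,\eta)=\sum_i\log_+\{wr_\eta(X_i)\}$, where $\log_+=\max(\log,0)$. We claim that for each $B$ there is a $C$ such that, with probability $1-O(n^{-B})$, we have $H_n\le H_n^++C$ throughout $\mathcal R$.

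Fix a pair, and let $u_i=wr_\eta(X_i)$ and $\xi=n^{-\zeta/4}$. By (10), $n\,\mathbb E(u_1/\xi)^a\le Cn^{-\zeta/2}$. So, for a fixed integer $j_0$, the probability that at least $j_0$ of the $u_i$ exceed $\xi$ is $O(n^{-j_0\zeta/2})$.

Since $\mathbb Eu_1=w$ and $e^z\le1+z+z^a$ on $[0,1]$, for large $n$ we also have
$$\mathbb E\exp\Big\{\xi^{-1}\Big(\sum_iu_i\mathbf 1\{u_i\le\xi\}-nw\Big)\Big\}\le e .$$
Thus the inner bracket exceeds one with probability at most $e^{1-1/\xi}$. Outside these two events, $H_n\le H_n^++1+j_0\log2$.

Now group the pairs by the cube of side $n^{-2}$ that contains $(\beta,\eta,w)$. There are at most $n^C$ groups. On $E_n$, both $H_n$ and $H_n^+$ vary by $o(1)$ within a group. A union bound over one representative per group, with $j_0$ large, proves the claim.

**Step 3: Counting large ratios.** Next, group the pairs by the cube of side $1/L_n$ that contains $(\beta,\eta,\psi_-(w,\eta))$. There are at most $(\log n)^C$ groups. Within a group, $wr_\eta$ varies on $\mathcal X_n$ by at most a constant factor $C_1\ge1$. It therefore suffices to bound, uniformly over fixed $(w,\eta)\in\mathcal R$, the probability that $H_n^+(C_1w,\eta)\ge\psi_-(w,\eta)-C$.

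On this event, some set $\mathcal I$ of $j\ge1$ indices satisfies
$$\sum_{i\in\mathcal I}\log\{C_1wr_\eta(X_i)\}\ge\phi_0\log n+\Delta\log(1+nw)+U_-(\eta)-C.\tag{11}$$

Suppose first that $j<\Delta$. Then $j\log(C_1nw)\le\Delta\log(1+nw)+C$, so (11) implies
$$\prod_{i\in\mathcal I}\{r_\eta(X_i)e^{-U_-(\eta)/j}\}\ge n^{j+\phi_0}/C .$$
By (2) and a union bound over $\mathcal I$, this has probability $O(n^{j-a'(j+\phi_0)})$ for every $a'<\alpha_j$. That is at most $n^{-\gamma+o(1)}$, because
$$\alpha_j(j+\phi_0)-j=\phi_0+(j+\phi_0)(\alpha_j-1)\ge\gamma .$$

Suppose next that $j\ge\Delta$. Put $\bar w=n^{-1/a}e^{-U_-(\eta)/\Delta}$, which exceeds $C_1w$ by (10). Replacing $C_1w$ by $\bar w$ increases the left side of (11) by at least $\Delta\log\{\bar w/(C_1w)\}$. Hence
$$H_n^+(\bar w,\eta)\ge\{\phi_0+\Delta(1-1/a)\}\log n-C .$$
By (2), $\mathbb Ee^{H_n^+(\bar w,\eta)}\le\{1+\mathbb E(\bar wr_\eta)^a\}^n\le C$. By Markov's inequality and (9), this case has probability $O(n^{-\gamma+\varepsilon/2})$.

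Since $\varepsilon$ is arbitrary, the upper bound follows.

**Step 4: Lower bounds.** We give one construction for $\phi_0\ge\kappa$, and one for each term of (3). We use the identity $D_{\rm KL}(p\|p^*)=\mathbb E(x\log x-x+1)$, where $x=p/p^*$, and the elementary inequalities
$$x\log^2x\le(x-1)^2,\qquad x\log^2x\le(2+\log_+x)(x\log x-x+1).\tag{12}$$

The first two constructions start from a family $p_{\theta,t}$ of $(K^*+1)$-component mixtures, with $\theta\in\Theta_{K^*}$ and $p_{\theta,0}=p_\theta$. In both, the map $(\theta,t)\mapsto\int\dot\ell\,p_{\theta,t}\,d\mu$ is smooth, vanishes at $(\theta^*,0)$, and has $\theta$-derivative $I_*$ there. The implicit function theorem gives a smooth path $\theta(t)$ through $\theta^*$ such that $\dot\ell$ has mean zero under $p^{(t)}=p_{\theta(t),t}$.

The divergence $D_{\rm KL}(p^{(t)}\|p^*)$ is continuous in $t$, and is positive for small $t>0$ by A3. So there are $t_n\to0$ for which $p_n=p^{(t_n)}$ satisfies conditions 2 and 4 of Lemma 7.

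*Construction (I): splitting a component.* Split the first component of $\theta$ into equal halves at $\eta_1\pm tv$, for a fixed $v\ne0$. All weights stay bounded below, so condition 1 holds with $b=\kappa$.

Here $|\log(p_n/p^*)|\le Ct_n(1+\|T\|)$. On $\{\|T\|\le C'\log n\}$ this is $o(\log n)$, so by (12) this set contributes $o(\log^2n)$ to the left side of condition 3. For large $C'$, its complement contributes $o(1)$. Lemma 7 gives the lower bound $n^{-\kappa-o(1)}$, which settles the case $\phi_0\ge\kappa$. From now on $\Delta>0$.

*Construction (II): a Gaussian fluctuation.* Fix $\eta$, distinct from the true atoms, with $\eta\in\Omega$ and $2\eta-\eta_1^*\in\Omega$. Then $\mathbb Er_\eta^2<\infty$. Take $p_{\theta,t}=(1-t)p_\theta+tg_\eta$.

We have $\chi^2(p^{(t)}\|p^*)\le Ct^2$, while A3 gives $\|p^{(t)}-p^*\|_1\ge t/C$. By Pinsker's inequality, the Kullback–Leibler divergence has exact order $t^2$, so $t_n\asymp\sqrt{\log n/n}$. Condition 1 holds with $b=\phi_0+\Delta/2$. Condition 3 follows from the first inequality in (12). Lemma 7 gives the first term of (3).

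*Construction (III): $j$ outliers.* Let $\alpha_j<\infty$ and $y=n^{1+(\phi_0+\varepsilon)/j}$. By Assumption T, there is $\eta=\eta(n)$ such that the set
$$B=\mathcal X_n\cap\{r_\eta>ye^{U_+(\eta)/j}\}$$
has probability at least $y^{-\alpha_j-o(1)}$. By Markov's inequality, its probability is $o(1/n)$.

With probability at least $1/2$, any given $n-j$ observations all avoid $B$ and contribute a vector of norm at most $C$ to $Z_n$. Each observation in $B$ contributes $o(1)$. Hence the event that exactly $j$ observations lie in $B$ and $\|Z_n\|\le C+1$ has probability at least
$$\tfrac12\tbinom nj\mathbb P(X_1\in B)^j\ge n^{j-\alpha_j(j+\phi_0+\varepsilon)-o(1)}.$$
On this event, $p=(1-1/n)p^*+g_\eta/n$ satisfies
$$\ell_n(p)-\ell_n^*\ge(\phi_0+\varepsilon)\log n+U_+(\eta)-2\ge\psi_+(1/n,\eta)+\varepsilon\log n-C .$$
If $E_n$ also holds, Lemmas 5 and 6(a) give $\widehat K>K^*$. This yields the third term of (3).

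*Construction (IV): an excess in the tail.* If $\alpha_\Delta\ge2$, the second term of (3) is at least the first. If $\alpha_\Delta=1$, then $\alpha_j=1$ for $j\ge\Delta$, and the third term vanishes. So assume $1<\alpha_\Delta<2$.

Choose $\delta>0$ with $\delta(\kappa+2\varepsilon)<\varepsilon^2/4$. Then choose $1<a'<\alpha_\Delta<a<2$ so close together that
$$a'/a+\delta(a'-1)/2>1.\tag{13}$$
By Assumption T, there is $\eta=\eta(n)$ such that $\bar w=n^{-1/a}e^{-U_+(\eta)/\Delta}$ satisfies
$$\mathbb P(\bar wr_\eta>1)\ge n^{-\alpha_\Delta/a-o(1)}\gg(\log n)/n .$$
In particular $n\bar w\ge1$, by Markov's inequality.

Let $p^{(w)}=(1-w)p^*+wg_\eta$ and $b=\phi_0+\Delta(1-1/a)$. On $\{\bar wr_\eta>1\}$ we have $p^{(\bar w)}/p^*\ge3/2$, so $nD_{\rm KL}(p^{(\bar w)}\|p^*)\gg\log n$. By continuity, some $w\le\bar w$ makes $p_n=p^{(w)}$ satisfy condition 2. Condition 1 holds because $1+nw\le2n\bar w$.

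Put $u=wr_\eta$. By (2), $\mathbb Eu^{a'}\le Cn^{-a'/a}$. By Hölder's inequality, $Z_n$ has mean $O(n^{1/2-1/a})=o(1)$ and bounded covariance under $p_n$. This is condition 4.

For condition 3, let $x=p_n/p^*\le1+u$. By (12), the set $\{x\le n^\delta\}$ contributes at most $(2+\delta\log n)(b+2\varepsilon)\log n$. On its complement, for large $n$,
$$x\log^2x\le n^{-\delta(a'-1)/2}(2u)^{a'},$$
so by (13) the complement contributes $o(1)$. The choice of $\delta$ now gives condition 3.

Apply Lemma 7, and let $a\downarrow\alpha_\Delta$ and $\varepsilon\downarrow0$. This gives the second term of (3) and completes the proof. ∎

### C.6 Proof of Corollary 3

Up to a shift that does not depend on $K$, the criterion is the supremum over $\mathcal P_{K,n}$ of $\ell_n-{\rm pen}_\pm$, with $\psi_\pm\equiv b\log n$. So the conclusion of Lemma 5 holds on $\mathcal P_{K,n}$ by definition, and the bound $\|\eta_k\|\le L_n$ is automatic.

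The proofs of Lemma 6(a), Lemma 6(b) and Lemma 7 then apply with $\lambda^*=K^*b-\frac12$. Lemma 6 and Theorem 2 give the upper bound. Construction (I) gives the lower bound. ∎

### C.7 Proof of Theorem 4

All stochastic orders are now under $p_n$. A second-order expansion gives
$$nD_{\rm KL}(p_n\|p^*)\sim\tfrac12nt_n^2\,\mathbb E(r_\eta-1)^2 .$$
By (12), $\ell_n(p_n)-\ell_n^*$ differs from this by $o_P(\log n)$. In particular it is $O_P(\log n)$, so $E_n$ has probability tending to one under $p_n$.

The covariance of $Z_n$ is bounded. The squared norm of its mean is $nt_n^2$ times the squared norm of the projection of $r_\eta-1$ on the scores. Hence
$$\ell_n(p_n)-\Lambda_n=(c+o_P(1))\log n.\tag{14}$$
Theorem 2 with $p_0=p_n$ gives, for each fixed $K$,
$$\sup_{\mathcal P_{K,n}}\ell_n\le\ell_n(p_n)+O_P(\log\log n).\tag{15}$$
Together with the version of Lemma 6(a) in Section C.6, these prove the claim for $\widehat K_b$.

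For the ELBO, $\psi_+(t_n,\eta)=(\bar\gamma+o(1))\log n$. Lemma 5, Lemma 6(a) and (14) give
$$\widehat{\mathcal L}_{K^*+1}-\widehat{\mathcal L}_{K^*}\ge(c-\bar\gamma+o_P(1))\log n.\tag{16}$$

For the reverse direction, fix $\zeta>0$ with $\Delta\zeta<\min(\phi_0,|c-\bar\gamma|)$. Since $r_\eta$ has all moments, with probability tending to one we have $p_n/p^*\le\omega:=1+n^{-1/2+\zeta/2}$ at every observation. For $w\le2n^{-1/2-\zeta}$ and $\|\eta'\|\le L_n$, put
$$p'=\frac{p_n+\omega wg_{\eta'}}{1+\omega w}\in\mathcal P_{K^*+2,n}.$$
By (15), uniformly over such pairs,
$$H_n(w,\eta')\le\ell_n(p')-\ell_n(p_n)+n(\omega-1)w\le O_P(\log\log n).$$
Since $\psi_-\ge\phi_0\log n-C$, the conclusion of Lemma 6(c) fails with probability tending to one.

So any $\theta$ given by Lemma 6(b) has a redundant weight above $n^{-1/2-\zeta}$. By (14) and (15), every $K>K^*$ with $\widehat{\mathcal L}_K\ge\widehat{\mathcal L}_{K^*}$ then satisfies
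$$\widehat{\mathcal L}_K-\widehat{\mathcal L}_{K^*}\le\{c-\bar\gamma+\Delta\zeta-(K-K^*-1)\phi_0+o_P(1)\}\log n .$$
If $c<\bar\gamma$, there is no such $K$, and $\widehat K=K^*$. If $c>\bar\gamma$, comparison with (16) shows that $K^*+1$ is the unique maximizer. ∎
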